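# Violation-free distributed optimization without local rank conditions: optimal rates and the price of feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for constraint-coupled optimization is violation-free if its output is feasible whenever it is stopped. Liu et al. obtained such an algorithm with an $O(1/t^2)$ rate for smooth, strongly convex costs, assuming that every local constraint matrix has full row rank. This work improves both the rate and the assumption. First, we replace the rank condition by a local repair condition, which is necessary and sufficient for guaranteeing feasibility for all right-hand sides. Then, we give a first-order violation-free algorithm that converges linearly whenever the global constraint matrix has full row rank. Local conditioning enters its round complexity only through an additive logarithm. With no rank condition at all, a second algorithm retains the $O(1/t^2)$ rate. Finally, we prove lower bounds that match both results up to absolute constants, even for unlimited local computation and message size. They show that the additive logarithm is the exact price of feasibility.

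## 1 Introduction

In economic dispatch and safe multi-agent control, agents minimize a sum of private costs while sharing physical resources. The computation may be interrupted at any time, so every intermediate decision must respect the coupling constraints.

Liu, Tan, Wu, Dimarogonas and Johansson [1] meet this requirement by dividing each constraint among the agents and optimizing the division. Their main result [1, Theorem 1] gives feasible iterates with objective error at most $2\alpha_\phi\|y^{(0)}-y^*\|^2/(t(t+3))$, where $y$ parametrizes the division. It requires each agent's constraint matrix to have full row rank, and the bound on $\alpha_\phi$ grows polynomially as one of these matrices approaches rank deficiency. Relaxing the rank condition is left open in [1]. This work determines how far it can be relaxed and how many communication rounds feasibility costs.

### 1.1 Related works

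One line of research keeps all iterates feasible. The authors in [2] obtained linear convergence for the allocation of a single resource. The barrier method in [3] handles several constraints, relies on the null space of the constraints being spanned by local moves, and converges to a neighborhood of the optimum. Continuous-time designs appear in [4, 5]. Closest to our design, the authors in [6] run a nominal primal-dual sequence and correct a copy of it locally. They assume local full row rank, and prove convergence for inequalities and a linear rate for equalities.

Another line seeks fast rates and guarantees feasibility only in the limit. For equality constraints shared by all agents, the authors in [7] proved that $\Theta(\sqrt{\kappa_f\kappa_B\chi}\ln(1/\varepsilon))$ rounds are optimal among span-based methods. Here $\kappa_f$, $\kappa_B$ and $\chi$ are condition numbers of the costs, the constraints and the network. Mixed affine constraints are treated in [8, 9], and further accelerated methods are given in [10, 11].

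We use several known tools. Our reformulation adapts those of [1] and [7], with the Chebyshev acceleration of [12]. The solver is the augmented Lagrangian method [13] with gradient sliding [14]. Its centralized linear convergence under full row rank is known [15, Section 4.3.1], as is the use of geometrically increasing penalties [16]. The lower bounds combine chain constructions [17, 12] with the locality argument of [18].

To the best of our knowledge, earlier work neither characterizes when violation-free operation is possible nor identifies its cost in communication.

### 1.2 Our contribution

We consider the sparse equality and inequality constraints of [1]. Let $\sigma$ and $s$ be the local and global margins defined in Section 3.1.

i) Feasibility can be guaranteed after $r$ rounds for all right-hand sides if and only if each violation can be repaired within $r$ hops (Proposition 1). The rank condition of [1] is a special case with $r=0$.

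ii) If the global constraint matrix also has full row rank, a violation-free algorithm reaches relative accuracy $\varepsilon$ in
$$
O\Big(r+\sqrt{\kappa_B\chi}\,\Big[\sqrt{\kappa_f}\,\ln\frac1\varepsilon+\ln\Big(2+\frac s\sigma\Big)\Big]\Big)
$$
rounds (Theorem 1). This covers every instance of [1, Theorem 1]. The dependence on both $1/\varepsilon$ and $1/\sigma$ drops from polynomial to logarithmic, and exact local minimizations are replaced by gradient evaluations.

iii) Under the repair condition alone, the rate is $O(1/t^2)$ (Theorem 2).

iv) Both bounds are optimal up to absolute constants, in the parameter ranges of Theorems 3 and 4. The term $\sqrt{\kappa_B\chi}\ln(2+s/\sigma)$ is unavoidable for feasible outputs and unnecessary for infeasible ones.

### 1.3 Paper organization and notation

Section 2 states the problem. Section 3 presents the repair condition, the reformulation and the algorithm, which is analyzed in Section 4. Section 5 removes the global rank condition, Section 6 proves the lower bounds, and Section 7 concludes.

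Norms are Euclidean or spectral, $e_l$ is a standard basis vector, and $K^\circ$ is the polar of a cone $K$. The notation $O(\cdot)$ hides only absolute constants.

## 2 Problem statement

### 2.1 Basic setup

Consider
$$
\begin{aligned}
\min_{x}\quad &F(x)=\sum_{i=1}^N f_i(x_i)\\
\text{s.t.}\quad &\sum_{i\in\mathcal V^{[l]}}\big(B_i^{[l]}x_i+b_i^{[l]}\big)\le 0,\quad l=1,\dots,M,\\
&\sum_{i\in\mathcal V^{[l]}}\big(B_i^{[l]}x_i+b_i^{[l]}\big)=0,\quad l=M+1,\dots,M+Q.
\end{aligned}\tag{1}
$$
Here $x_i\in\mathbb R^{d_i}$, and $\mathcal V^{[l]}$ is the set of agents taking part in constraint $l$. Each $i\in\mathcal V^{[l]}$ holds the row $B_i^{[l]}$ and the offset $b_i^{[l]}$. Let $B_i$ be the matrix of all rows held by agent $i$.

**Assumption 1.** Each $f_i$ is $\nu$-strongly convex with $\nu>0$ and has an $\alpha$-Lipschitz gradient. Moreover, $\|B_i\|\le L$.

Let $U$ be the space of vectors $u=(u_i^{[l]})$ with one entry for each pair $(i,l)$ such that $i\in\mathcal V^{[l]}$. We view $b$ as an element of $U$ and $\mathbf B=\operatorname{blkdiag}(B_1,\dots,B_N)$ as a map into $U$. Define $S:U\to\mathbb R^{M+Q}$ by $(Su)_l=\sum_i u_i^{[l]}$. Let $J$ be the orthogonal projector onto $\operatorname{Range}(S^T)$, which averages the entries of each constraint. Set
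$$
K=\{u\in U: u_i^{[l]}\ge0\ \text{for } l\le M\},\qquad K_0=\mathbb R_+^M\times\mathbb R^Q .
$$
Then $SK^\circ\subseteq K_0^\circ$, and the constraints of (1) read $S(\mathbf Bx+b)\in K_0^\circ$. The projection onto $K$ is denoted by $[\cdot]_+$. It acts entrywise and satisfies $u-[u]_+\in K^\circ$ and $\|[u]_+\|=\operatorname{dist}(u,K^\circ)$.

If (1) is feasible, it has a unique solution $x^*$. Since the constraints are linear, there is a multiplier $\lambda^*\in K_0$ such that $u^*=S^T\lambda^*\in K$ satisfies
$$
\nabla F(x^*)+\mathbf B^Tu^*=0,\qquad \langle u^*,\mathbf Bx^*+b\rangle=0. \tag{2}
$$
For an arbitrary starting point $x^0$, we measure the initial error by
$$
R^2=\|x^0-x^*\|^2+\frac{\|(I-J)(\mathbf Bx^*+b)\|^2}{L^2}+\frac{\|\nabla F(x^*)\|^2}{\alpha\nu}.
$$
The three terms account for the decisions, the division of the constraints and the multipliers. Our algorithms do not need to know $R$.

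### 2.2 Communication network

The agents exchange messages in synchronous rounds over an undirected graph. As in [1], the subgraph induced by $\mathcal V^{[l]}$ carries a symmetric stochastic weight matrix $P^{[l]}$ that is positive on its edges and diagonal, and zero elsewhere.

**Assumption 2.** Each induced subgraph is connected, and the nonzero eigenvalues of each $I-P^{[l]}$ lie in $[1/\chi,2]$ for some $\chi\ge1$.

A *distributed algorithm* is any deterministic rule producing outputs $\hat x(t)$ such that $\hat x_j(t)$ depends on the offsets of agent $i$ only if $i$ is within $t$ hops of $j$. Nothing else is assumed in our impossibility results. In particular, every agent may know the graph, all matrices and all costs.

## 3 Problem reformulation and algorithm

### 3.1 Local repair

The rank condition of [1], with its margin made explicit, is
$$
B_iB_i^T\succeq\sigma^2I\quad\text{for all } i. \tag{3}
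$$
We replace it by the following condition.

**Assumption 3 (repair radius $r$, margin $\sigma$).** For each pair $(i,l)$ and each sign $\varsigma$, with $\varsigma=1$ if $l\le M$ and $\varsigma=\pm1$ otherwise, there is a direction $p^{i,l,\varsigma}$ that vanishes at agents more than $r$ hops from $i$ and satisfies
$$
S\mathbf Bp^{i,l,\varsigma}+\varsigma e_l\in K_0^\circ. \tag{4}
$$
For $v\in K$, let $\mathcal D(v)=\sum_{v_i^{[l]}\ne0}|v_i^{[l]}|\,p^{i,l,\operatorname{sign}v_i^{[l]}}$. The number $\sigma\in(0,L]$ satisfies $\|\mathcal D(v)\|\le\|v\|/\sigma$ for all $v\in K$.

Such a $\sigma$ exists whenever the directions do. The directions are computed once, from the matrices within $r$ hops, and involve neither costs nor offsets. Evaluating $\mathcal D(v)$ takes $r$ rounds.

The linear rate uses one more condition.

**Assumption 4 (global margin $s$).** There is $s\in(0,L]$ such that $\|\mathbf B^Tu\|\ge s\|u\|$ for all $u\in\operatorname{Range}(J)$.

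This holds for some $s$ exactly when the global constraint matrix $S\mathbf B$ has full row rank. We write $\kappa_f=\alpha/\nu$ and $\kappa_B=L^2/s^2$.

*Example.*

- Under (3), the choice $\mathcal D(v)_i=-B_i^\dagger v_i$ gives Assumption 3 with $r=0$, and Assumption 4 holds with some $s\ge\sigma$.
- If $Q=0$ and each agent has a vector $p_i$ with $B_ip_i<0$, then Assumption 3 holds with $r=0$. This includes scalar rates subject to any number of link capacities, where (3) fails.
- In the control problem of [1, Section 6], condition (3) fails when the two rows of agent 4 become dependent. Assumption 3 with $r=1$ and Assumption 4 still hold if the rows of the other agents are nonzero.

**Lemma 1.** Suppose Assumptions 1 and 3 hold.

i) For any $x$ and any $h\in U$ with $Sh=S(\mathbf Bx+b)$, the point $x+\mathcal D([h]_+)$ is feasible for (1).

ii) $\|u^*\|\le\|\nabla F(x^*)\|/\sigma$.

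**Proof.** Summing (4) with nonnegative weights gives
$$
S\mathbf B\mathcal D(v)+Sv\in K_0^\circ\quad\text{for all } v\in K. \tag{5}
$$
i) Take $v=[h]_+$ and add $S(h-v)\in K_0^\circ$ to (5).

ii) Take $v=u^*$ in (5) and pair with $\lambda^*\in K_0$. By (2),
$$
\|u^*\|^2\le-\langle\mathbf B^Tu^*,\mathcal D(u^*)\rangle\le\|\nabla F(x^*)\|\,\|u^*\|/\sigma.\qquad\blacksquare
$$

The guarantee of [1] holds for all offsets. No guarantee of that kind is possible without Assumption 3.

**Proposition 1.** Fix the graph, the sets $\mathcal V^{[l]}$, the matrices and the costs. There is a distributed algorithm whose output $\hat x(r)$ is feasible for every $b\in U$ if and only if Assumption 3 holds with radius $r$.

**Proof.** For sufficiency, output $x^0+\mathcal D([\mathbf Bx^0+b]_+)$ and apply Lemma 1.

For necessity, fix $(i,l,\varsigma)$. Let $x^\tau$ be the output when $b_i^{[l]}=\varsigma\tau$ and all other offsets vanish, and let $\bar x$ be the output for $b=0$. Then $x^\tau-\bar x$ lies in the subspace $\mathcal X$ of vectors supported within $r$ hops of $i$. For $\tau>0$, feasibility of $x^\tau$ gives
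$$
\varsigma e_l+\tau^{-1}S\mathbf B\bar x\in K_0^\circ-S\mathbf B\mathcal X .
$$
The right side is a polyhedral cone and hence closed. Letting $\tau\to\infty$ yields (4). $\blacksquare$

### 3.2 Problem reformulation

Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt{2\chi}\rceil$, and set
$$
\mathcal P(a)=\frac34\left(1-\frac{T_k\big((2\chi+1-2\chi a)/(2\chi-1)\big)}{T_k\big((2\chi+1)/(2\chi-1)\big)}\right).
$$
The denominator is at least $1+k^2/\chi\ge3$. Thus $\mathcal P(0)=0$ and $\mathcal P([1/\chi,2])\subseteq[1/2,1]$. Let $W$ act on the entries of constraint $l$ as $\mathcal P(I-P^{[l]})$. A product with $W$ takes $O(\sqrt\chi)$ rounds, and
$$
SW=0,\qquad \tfrac12(I-J)\preceq W\preceq I-J. \tag{6}
$$

Let $Z$ be the Euclidean space of pairs $z=(x,y)$ with $y\in\operatorname{Range}(I-J)$. Define
$$
Hz=\mathbf Bx+LWy,\qquad h(z)=Hz+b,\qquad G(z)=F(x)+\frac{\nu}{2L^2}\langle h(z),Wh(z)\rangle,
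$$
and consider
$$
\min_{z\in Z}G(z)\quad\text{s.t.}\quad h(z)\in K^\circ. \tag{7}
$$
The constraint in (7) is that of [1], with $LW$ in place of the matrices $I-P^{[l]}$. The objective in [7] penalizes the whole residual, which would change the solution when an inequality is slack. We penalize only the disagreement among the local residuals. Note that $Sh(z)=S(\mathbf Bx+b)$, so Lemma 1 applies to $h(z)$ for every $z$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and (1) is feasible.

i) $\|H\|^2\le2L^2$, and $G$ is $(\nu/16)$-strongly convex on $Z$ with a $3\alpha$-Lipschitz gradient.

ii) Problem (7) has a KKT pair $(z^*,u^*)$ with $z^*=(x^*,y^*)$, $G(z^*)=F(x^*)$ and $\|y^*\|\le2\|(I-J)(\mathbf Bx^*+b)\|/L$.

iii) Under Assumption 4, $\|H^Tu\|^2\ge s^2\|u\|^2/17$ for all $u\in U$.

**Proof.** i) The bound on $H$ follows from $\|\mathbf B\|\le L$ and $\|W\|\le1$. Hence $\nabla G$ is Lipschitz with constant $\alpha+2\nu\le3\alpha$. For $z\in Z$, (6) gives
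$$
\langle Hz,WHz\rangle\ge\tfrac12\|(I-J)\mathbf Bx+LWy\|^2\ge\tfrac{L^2}{2}\big(\tfrac18\|y\|^2-\|x\|^2\big).
$$
Therefore $\nu\|x\|^2+\frac{\nu}{L^2}\langle Hz,WHz\rangle\ge\frac{\nu}{16}\|z\|^2$, which proves strong convexity.

ii) Choose $y^*\in\operatorname{Range}(I-J)$ with $LWy^*=-(I-J)(\mathbf Bx^*+b)$. Its norm is bounded by (6). Then $h(z^*)=J(\mathbf Bx^*+b)\in K^\circ$ and $Wh(z^*)=0$. Consequently $G(z^*)=F(x^*)$ and $\nabla G(z^*)=(\nabla F(x^*),0)$. Since $H^Tu^*=(\mathbf B^Tu^*,0)$ and $Ju^*=u^*$, the KKT conditions follow from (2).

iii) Let $u^\perp=(I-J)u$. Assumption 4 gives $s\|Ju\|\le\|\mathbf B^Tu\|+L\|u^\perp\|$. As $s\le L$,
$$
s\|u\|\le\|\mathbf B^Tu\|+2L\|u^\perp\|\le\|\mathbf B^Tu\|+4\|LWu\|\le\sqrt{17}\,\|H^Tu\|.\qquad\blacksquare
$$

### 3.3 Minimization algorithm

We use the following result [14, Corollary 2.1]. Let $\Psi$ and $\Phi$ be convex functions on a Euclidean space, with $\Lambda$- and $\Lambda'$-Lipschitz gradients and $\Lambda'\ge\Lambda$. Let $\bar z$ minimize $\Psi+\Phi$. Started at $z$, accelerated gradient sliding with $n$ outer iterations evaluates $\nabla\Psi$ $n$ times and $\nabla\Phi$ $n\lceil\sqrt{\Lambda'/\Lambda}\rceil$ times. It returns $z^+$ with
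$$
(\Psi+\Phi)(z^+)-(\Psi+\Phi)(\bar z)\le15\Lambda\|z-\bar z\|^2/n^2. \tag{8}
$$
Its other operations are linear combinations with predetermined scalar coefficients, so they are local.

Let $\Psi$ be $\mu$-strongly convex on $Z$ with a $\Lambda$-Lipschitz gradient, and let $2\beta L^2\ge\Lambda$. For $u\in K$, the augmented Lagrangian is
$$
\begin{aligned}
\mathcal L(\zeta)&=\Psi(\zeta)+\frac{\|[u+\beta h(\zeta)]_+\|^2-\|u\|^2}{2\beta}\\
&=\Psi(\zeta)+\max_{v\in K}\Big\{\langle v,h(\zeta)\rangle-\frac{\|v-u\|^2}{2\beta}\Big\}.
\end{aligned}\tag{9}
$$
A *stage* with objective $\Psi$ and penalty $\beta$ maps $(z,u)$ to $(z^+,u^+)$ in two steps:

1. Obtain $z^+$ by applying gradient sliding to $\mathcal L$ from $z$, with $\Lambda'=2\beta L^2$ and $n=\lceil16\sqrt{\Lambda/\mu}\rceil$.
2. Set $u^+=[u+\beta h(z^+)]_+$.

We use $\Psi=G$ with $(\mu,\Lambda)=(\nu/16,3\alpha)$, and $\Psi=\frac12\|\cdot-\hat z\|^2$ with $\mu=\Lambda=1$. In both cases each gradient needs $O(1)$ products with $W$. A stage therefore takes
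$$
O\big(L\sqrt{\beta\chi/\mu}\big)\ \text{rounds}. \tag{10}
$$

> **Algorithm 1** (violation-free linearly convergent method)
>
> **Initialization.** Set $z_0=(x^0,0)$ and $u_0=0$. At round $r$, output $x^0+\mathcal D([h(z_0)]_+)$. From round 0, run the following two processes concurrently.
>
> **Main process.** For $k=0,1,\dots$, obtain $(z_{k+1},u_{k+1})$ from $(z_k,u_k)$ by a stage with objective $G$ and penalty $102\alpha/s^2$.
>
> **Repair process.** Repeat the following cycle.
> 1. Copy the latest iterate $z_k$ into $\hat z$.
> 2. Starting from $(\hat z,0)$, run $j=\lceil2\log_2(2+s/\sigma)\rceil$ stages with objective $\frac12\|\cdot-\hat z\|^2$ and penalty $34/s^2$. Call the result $\tilde z=(\tilde x,\tilde y)$.
> 3. Replace the output by $\tilde x+\mathcal D([h(\tilde z)]_+)$.

The schedule is fixed in advance, so all agents replace their outputs in the same round. Apart from the $r$-hop relay in step 3, each message contains two scalars per shared constraint.

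Step 3 may amplify the residual by $1/\sigma$. Step 2 shrinks the residual beforehand, and it does so without involving the costs. This is why $\sigma$ enters only through a logarithm that is not multiplied by $\sqrt{\kappa_f}$.

## 4 Convergence analysis

### 4.1 Progress of one stage

**Lemma 3.** Let $(z^\circ,u^\circ)$ be a KKT pair of $\min\{\Psi(z):z\in Z,\ h(z)\in K^\circ\}$. For a stage $(z,u)\mapsto(z^+,u^+)$, put
$$
\Gamma=\Psi(z^+)-\Psi(z^\circ)-\langle\nabla\Psi(z^\circ),z^+-z^\circ\rangle\ge\tfrac\mu2\|z^+-z^\circ\|^2 .
$$
Then

i) $2\Gamma+\frac1\beta\|u^+-u^\circ\|^2\le\frac\mu4\|z-z^\circ\|^2+\frac1\beta\|u-u^\circ\|^2$;

ii) $\Psi(z^+)-\Psi(z^\circ)\le\frac\mu8\|z-z^\circ\|^2+\frac1{2\beta}\|u\|^2$;

iii) $\|[h(z^+)]_+\|\le\|u^+-u\|/\beta$;

iv) if $\|H^Tv\|^2\ge(2\Lambda/\beta)\|v\|^2$ for all $v\in U$, then the stage at least halves
$$
V(z,u)=\mu\|z-z^\circ\|^2+\tfrac1\beta\|u-u^\circ\|^2 .
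$$

**Proof.** Let $\bar z$ minimize $\mathcal L$, and put $\Delta=\Psi(z^\circ)-\mathcal L(\bar z)$. Since $h(z^\circ)\in K^\circ$, (9) gives $\mathcal L(z^\circ)\le\Psi(z^\circ)$. Strong convexity then yields $\Delta\ge\frac\mu2\|\bar z-z^\circ\|^2$. By (8),
$$
\mathcal L(z^+)-\mathcal L(\bar z)\le\tfrac{\mu}{16}\|z-\bar z\|^2\le\tfrac\mu8\|z-z^\circ\|^2+\tfrac14\Delta,
$$
and hence
$$
\mathcal L(z^+)-\Psi(z^\circ)\le\tfrac\mu8\|z-z^\circ\|^2-\tfrac34\Delta. \tag{11}
$$
At $\zeta=z^+$, the function maximized in (9) is $(1/\beta)$-strongly concave, and its maximizer over $K$ is $u^+$. Comparing with $v=u^\circ$ gives
$$
\mathcal L(z^+)\ge\Psi(z^+)+\langle u^\circ,h(z^+)\rangle+\frac{\|u^+-u^\circ\|^2-\|u-u^\circ\|^2}{2\beta}.
$$
The KKT conditions imply $\langle u^\circ,h(z^+)\rangle=-\langle\nabla\Psi(z^\circ),z^+-z^\circ\rangle$. Together with (11), this gives
$$
2\Gamma+\tfrac1\beta\|u^+-u^\circ\|^2\le\tfrac\mu4\|z-z^\circ\|^2+\tfrac1\beta\|u-u^\circ\|^2-\tfrac32\Delta. \tag{12}
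$$
Statement i) follows since $\Delta\ge0$. Taking $v=0$ in (9) and using (11) proves ii). Statement iii) holds because $h(z^+)-(u^+-u)/\beta\in K^\circ$.

For iv), let $\zeta\in Z$. In (9), drop the term $\langle v,h(z^\circ)\rangle\le0$ and then maximize over all of $U$. Using smoothness and $\nabla\Psi(z^\circ)=-H^Tu^\circ$, we obtain
$$
\mathcal L(z^\circ+\zeta)\le\Psi(z^\circ)+\langle u-u^\circ,H\zeta\rangle+\tfrac\beta2\|H\zeta\|^2+\tfrac\Lambda2\|\zeta\|^2 .
$$
Choose the least-norm solution of $H\zeta=-\frac{2}{3\beta}(u-u^\circ)$. By hypothesis, it exists and satisfies $\Lambda\|\zeta\|^2\le\frac\beta2\|H\zeta\|^2$. Therefore $\Delta\ge\|u-u^\circ\|^2/(3\beta)$. Substituting into (12) proves iv). $\blacksquare$

### 4.2 Rate of convergence

**Theorem 1.** Suppose Assumptions 1–4 hold. The output $\hat x(t)$ of Algorithm 1 is feasible for (1) at every round $t\ge r$. There is an absolute constant $c_1$ such that, for every $\varepsilon\in(0,1/2]$ and every
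$$
t\ge c_1\Big(r+\sqrt{\kappa_B\chi}\,\Big[\sqrt{\kappa_f}\,\ln\frac1\varepsilon+\ln\Big(2+\frac s\sigma\Big)\Big]\Big), \tag{13}
$$
we have
$$
\|\hat x(t)-x^*\|\le\varepsilon R,\qquad F(\hat x(t))-F(x^*)\le2\alpha\varepsilon R^2 .
$$
The same holds if the main process is stopped after $\lceil2\log_2(6/\varepsilon)\rceil$ stages. Each agent then evaluates $\nabla f_i$ only $O(\sqrt{\kappa_f}\ln(1/\varepsilon))$ times.

**Proof.** Feasibility follows from Lemma 1-i). By Lemma 2-iii), Lemma 3-iv) applies to both processes, since $2\Lambda/\beta=s^2/17$ in each.

*Main process.* Assumption 4 and (2) give $\|u^*\|\le\|\nabla F(x^*)\|/s$. By Lemma 2-ii),
$$
V(z_0,u_0)\le\frac{\nu}{16}\big(\|x^0-x^*\|^2+\|y^*\|^2\big)+\frac{\|\nabla F(x^*)\|^2}{102\alpha}\le\frac{\nu R^2}{4}.
$$
Consequently,
$$
\|z_k-z^*\|\le2^{1-k/2}R. \tag{14}
$$

*Repair process.* Let $z^\circ$ be the projection of $\hat z$ onto the feasible set of (7), and let $\delta=\|\hat z-z^\circ\|$. Since $z^*$ is feasible, both $\delta$ and $\|z^\circ-z^*\|$ are at most $\|\hat z-z^*\|$.

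The multiplier of the projection problem satisfies $H^Tu^\circ=\hat z-z^\circ$, so $\|u^\circ\|^2\le17\delta^2/s^2$. Thus $V$ is initially at most $2\delta^2$, and its value $V_j$ after $j$ stages is at most $2^{1-j}\delta^2$. In particular, $\|\tilde z-z^\circ\|\le\delta$. Lemma 3-iii) and the choice of $j$ give
$$
\|[h(\tilde z)]_+\|\le\frac{s}{\sqrt{34}}\big(\sqrt{V_j}+\sqrt{V_{j-1}}\big)\le2^{-j/2}s\delta\le\sigma\delta .
$$
Step 3 therefore moves $\tilde x$ by at most $\delta$. The output $\hat x$ of the cycle satisfies
$$
\|\hat x-x^*\|\le2\delta+\|z^\circ-z^*\|\le3\|\hat z-z^*\|. \tag{15}
$$

*Counting rounds.* By (10), a main stage lasts $\tau_1=O(\sqrt{\kappa_f\kappa_B\chi})$ rounds, and a repair cycle lasts $\tau_2=O(r+\sqrt{\kappa_B\chi}\ln(2+s/\sigma))$ rounds. Let $k=\lceil2\log_2(6/\varepsilon)\rceil$. If $t\ge k\tau_1+2\tau_2$, the last completed cycle copied an iterate of index at least $k$. Then (14) and (15) give $\|\hat x(t)-x^*\|\le\varepsilon R$.

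The objective bound follows from smoothness and $\|\nabla F(x^*)\|\le\sqrt{\alpha\nu}\,R$. Finally, each main stage evaluates $\nabla f_i$ $O(\sqrt{\kappa_f})$ times, and the repair process never evaluates it. $\blacksquare$

**Remark 1.** Under the hypotheses of [1, Theorem 1], we have $r=0$ and $s\ge\sigma$. Every output is then feasible from round 0, and (13) is at most $O\big((L/\sigma)\sqrt{\kappa_f\chi}\ln(1/\varepsilon)\big)$. It is much smaller when some local matrix is nearly singular but the global one is well conditioned.

## 5 Extension to the rank-deficient case

We now drop Assumption 4. The constraints may then be linearly dependent and may outnumber the variables.

> **Algorithm 2** (violation-free method without rank conditions)
>
> Initialize as in Algorithm 1. For $k=0,1,\dots$:
> 1. Obtain $(z_{k+1},u_{k+1})$ from $(z_k,u_k)$ by a stage with objective $G$ and penalty $\beta_k=2\cdot4^k\alpha/\sigma^2$.
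> 2. Write $z_{k+1}=(x_{k+1},y_{k+1})$. While later stages run, compute $x_{k+1}+\mathcal D([h(z_{k+1})]_+)$ in $r$ rounds and make it the output.

**Theorem 2.** Suppose Assumptions 1–3 hold. The output of Algorithm 2 is feasible for (1) at every round $t\ge r$. There is an absolute constant $c_2$ such that, for all $t\ge r+c_2(L/\sigma)\sqrt{\kappa_f\chi}$,
$$
F(\hat x(t))-F(x^*)\le16c_2^2\,\frac{\alpha\chi L^2R^2}{\sigma^2(t-r)^2}.
$$

**Proof.** Feasibility again follows from Lemma 1-i). With $\mu=\nu/16$, define
$$
E_k=\tfrac14\beta_k\mu\|z_k-z^*\|^2+\|u_k-u^*\|^2,\qquad E=\tfrac12\beta_0\nu R^2 .
$$
Lemmas 1-ii) and 2-ii) give $\|u^*\|^2\le E_0\le E$. Let $\Gamma_k$ be the quantity $\Gamma$ of Lemma 3 for stage $k$. Since $\beta_{k+1}=4\beta_k$, Lemma 3-i) yields
$$
E_{k+1}\le2\beta_k\Gamma_k+\|u_{k+1}-u^*\|^2\le E_k\le E. \tag{16}
$$
In particular, $\|u_k\|\le2\sqrt E$ and $\|u_{k+1}-u_k\|\le2\sqrt E$. Since $F(x_{k+1})\le G(z_{k+1})$, Lemma 3-ii) gives
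$$
F(x_{k+1})-F(x^*)\le\frac{5E}{2\beta_k}=\frac54\,4^{-k}\nu R^2 .
$$
By Lemma 3-iii), the correction $p=\mathcal D([h(z_{k+1})]_+)$ satisfies
$$
\|p\|\le\frac{2\sqrt E}{\beta_k\sigma}=4^{-k}\sqrt{\nu/\alpha}\,R .
$$
Because $G-F$ is convex, $\Gamma_k$ bounds the Bregman divergence of $F$ between $x_{k+1}$ and $x^*$. Smoothness and (16) then give
$$
\|\nabla F(x_{k+1})-\nabla F(x^*)\|^2\le2\alpha\Gamma_k\le\alpha\nu R^2 .
$$
Hence $\|\nabla F(x_{k+1})\|\le2\sqrt{\alpha\nu}\,R$, and
$$
F(x_{k+1}+p)-F(x^*)\le\big(\tfrac54+2+\tfrac12\big)4^{-k}\nu R^2\le4^{1-k}\nu R^2 .
$$
By (10), stages $0,\dots,k$ end by round $c_22^k(L/\sigma)\sqrt{\kappa_f\chi}$ for an absolute constant $c_2$. Taking the largest $k$ for which this is at most $t-r$ completes the proof. $\blacksquare$

## 6 Lower bounds

Proposition 1 shows that the delay $r$ is necessary when $r$ is the smallest repair radius. We now show that the remaining terms are necessary already for $r=0$.

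### 6.1 Problem setup

Take $x^0=0$ and $\chi\ge3$. Scaling all constraints by a common factor scales $L$, $s$ and $\sigma$ alike and leaves $R$ unchanged. We may therefore assume $L=2$.

Given a number of rounds $t$, set
$$
N_0=\lfloor\sqrt{\chi/3}\rfloor\ge\sqrt{\chi/12},\qquad m=1+\lceil t/N_0\rceil,\qquad n=2m .
$$
Arrange $nN_0$ agents on a path, in $n$ consecutive blocks of $N_0$ agents. Let $\mathcal V_1$ be block 1, and let $\mathcal V_j$ be the union of blocks $j-1$ and $j$ for $j\ge2$.

Each constraint below has some $\mathcal V_j$ as its participant set. Its weight matrix is the identity minus one third of the path Laplacian. The nonzero eigenvalues of $I-P^{[l]}$ are then at least $\frac43\sin^2\frac{\pi}{4N_0}\ge\frac1{3N_0^2}\ge\frac1\chi$, so Assumption 2 holds.

Agent $i$ controls a scalar $\xi_i$, and a scalar $w_{ij}$ for each $j$ with $i\in\mathcal V_j$. Write
$$
X_0=0,\qquad X_j=\sum_{i\in\text{block }j}\xi_i,\qquad Y_j=\sum_{i\in\mathcal V_j}w_{ij}.
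$$
The offsets depend on a parameter $g$. They are nonzero only in constraints with participant set $\mathcal V_1$, where they are shared equally. Two facts follow.

- The outputs at round $t$ in blocks $m+1,\dots,n$ do not depend on $g$, since these agents are more than $t$ hops from block 1.
- We have $(I-J)b=0$, and therefore
$$
R^2\le2\|x^*\|^2+\|\nabla F(x^*)\|^2/(\alpha\nu). \tag{17}
$$

Below, $\delta_{j1}$ is the Kronecker delta.

### 6.2 Optimality of the linear rate

**Theorem 3.** Fix $\alpha\ge\nu>0$, $\chi\ge3$, $0<\sigma\le s\le L/4$ and $0<\varepsilon\le10^{-3}$. Consider all instances with only equality constraints that satisfy Assumptions 1, 2, 4 and the local rank condition (3). Suppose a distributed algorithm returns, on each of them, a feasible $\hat x(t)$ with $\|\hat x(t)-x^*\|\le\varepsilon R$. Then
$$
t\ge\frac{\sqrt{\kappa_B\chi}}{200}\Big[\sqrt{\kappa_f}\,\ln\frac1\varepsilon+\ln\Big(2+\frac s\sigma\Big)\Big].
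$$
The same holds for instances with only inequality constraints.

**Proof.** For $q,\theta\in(0,1]$, consider the constraints
$$
X_j-qX_{j-1}+\theta Y_j=N_0\,g\,\delta_{j1},\qquad j=1,\dots,n, \tag{18}
$$
with $\ge$ in place of $=$ in the inequality case. They satisfy $\theta^2I\preceq B_iB_i^T\preceq4I$. The costs will be quadratic forms. Let $x^*$ and $R$ refer to $g=1$.

*Step 1: localization.* There is a point $\tilde x$ that is feasible for $g=1$, vanishes outside blocks $1,\dots,m$, and satisfies $\|\tilde x-x^*\|\le\varepsilon R$.

In the equality case, the instance $g=-1$ has solution $-x^*$ and the same $R$. Take half the difference of the outputs for $g=1$ and $g=-1$. In the inequality case, the instance $g=0$ has solution 0 and initial error 0, so its output is 0. Take the output for $g=1$.

*Step 2: the cost of accuracy.* Let $q=1$, $\theta=s$ and $f_i=\frac\nu2\xi_i^2+\frac\alpha2\sum_jw_{ij}^2$. Condition (3) holds with margin $s\ge\sigma$, and so does Assumption 4.

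Put $\gamma=2s^2/\kappa_f\le1/2$. Define positive numbers $a_n,\dots,a_1$ by
$$
a_{j-1}=a_j+\gamma\Theta_j,\qquad \Theta_j=\sum_{k\ge j}a_k,
$$
scaled so that $a_1+\gamma\Theta_1/2=1$. Set $\xi_i^*=a_j$ on block $j$ and $w_{ij}^*=s\Theta_j/\kappa_f$. This point satisfies (18) with equality, and it satisfies the KKT conditions with the positive multipliers $\nu\Theta_j$. It is therefore $x^*$ in both cases.

Let $\rho=1+\gamma^{-1/2}$. Backward induction gives $\Theta_j\le\rho a_j$, because $\Theta_n=a_n$ and
$$
\frac{\Theta_{j-1}}{a_{j-1}}=1+\frac{\Theta_j}{a_j+\gamma\Theta_j}\le1+\frac{\rho}{1+\gamma\rho}\le\rho .
$$
Hence $a_j\le a_{j-1}\le(1+\gamma\rho)a_j\le e^{2\sqrt\gamma}a_j$. Also, $\kappa_f\|w^*\|^2\le\gamma\rho^2\|\xi^*\|^2\le3\|\xi^*\|^2$, so (17) gives $R^2\le12\|\xi^*\|^2$. By Step 1 and $n=2m$,
$$
\varepsilon^2R^2\ge N_0\sum_{j>m}a_j^2\ge\tfrac12e^{-4m\sqrt\gamma}\|\xi^*\|^2 .
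$$
Since $\sqrt\gamma=2\sqrt2/\sqrt{\kappa_f\kappa_B}$, we obtain
$$
m\ge\frac{\sqrt{\kappa_f\kappa_B}}{4\sqrt2}\ln\frac1{5\varepsilon}. \tag{19}
$$

*Step 3: the cost of feasibility.* Let $q=1-\sqrt2s$, $\theta=\sigma$ and $f_i=\frac\nu2\|x_i\|^2$. Condition (3) holds with margin $\sigma$. For $u=S^T\lambda$, with $\lambda_{n+1}=0$,
$$
\|\mathbf B^Tu\|^2\ge N_0\sum_j(\lambda_j-q\lambda_{j+1})^2\ge N_0(1-q)^2\|\lambda\|^2\ge s^2\|u\|^2 ,
$$
so Assumption 4 holds.

The point with $\xi_i=q^{j-1}$ on block $j$ and $w=0$ is feasible. Thus $\|x^*\|^2\le N_0/(1-q)$. By (17), $R^2\le3\|x^*\|^2$, and hence $\|\tilde x\|\le2\sqrt{N_0/(1-q)}$.

Evaluate (18) at $\tilde x$, multiply constraint $j$ by $q^{m+1-j}$, and sum over $j\le m+1$. The terms in $X$ telescope to $X_{m+1}=0$. By the Cauchy–Schwarz inequality,
$$
N_0q^m\le\sigma\sum_{j=1}^{m+1}q^{m+1-j}Y_j\le\sigma\sqrt{\frac{2N_0}{1-q}}\,\|\tilde x\|\le\frac{2\sigma N_0}{s}.
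$$
Since $s\le1/2$, we have $\ln(1/q)\le2\sqrt2s$. Therefore
$$
m\ge\frac{\sqrt{\kappa_B}}{4\sqrt2}\ln\frac{s}{2\sigma}. \tag{20}
$$

*Step 4: conclusion.* Average (19) and (20), and use $2+s/\sigma\le3s/\sigma$ and $30\varepsilon\le\sqrt\varepsilon$. This gives
$$
m\ge\frac{\sqrt{\kappa_B}}{16\sqrt2}\Big[\sqrt{\kappa_f}\ln\frac1\varepsilon+\ln\Big(2+\frac s\sigma\Big)\Big].
$$
Moreover, (19) and $\kappa_B\ge16$ imply $m\ge4$. Hence $t>N_0(m-2)\ge m\sqrt{\chi/48}$, which proves the claim. $\blacksquare$

**Remark 2.** By (14), the possibly infeasible iterates of the main process reach accuracy $\varepsilon$ in $O(\sqrt{\kappa_f\kappa_B\chi}\ln(1/\varepsilon))$ rounds, whatever $\sigma$ is. The additional term in Theorem 3 is thus due to feasibility alone. It diverges as $\sigma\to0$, so Assumption 4 by itself admits no violation-free rate independent of the network size.

### 6.3 Optimality of the sublinear rate

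**Theorem 4.** Fix $\alpha\ge\nu>0$, $\chi\ge3$, $0<\sigma\le L/4$ and $t\ge(L/\sigma)\sqrt{\kappa_f\chi}$. For every distributed algorithm, there is an instance satisfying Assumptions 1–3 with $r=0$ and $R>0$ on which $\hat x(t)$ is infeasible or
$$
F(\hat x(t))-F(x^*)\ge\frac{\alpha\chi L^2R^2}{16000\,\sigma^2t^2}.
$$

**Proof.** Let $\theta=\sqrt2\sigma$, $\omega=\theta n/\kappa_f$ and $g\in\{-1,1\}$. Take $f_i=\frac\nu2\xi_i^2+\frac\alpha2\sum_j(w_{ij}+\omega)^2$ and the $2n$ inequalities
$$
\pm\big(X_j-X_{j-1}-N_0\,g\,\delta_{j1}\big)-\theta Y_j\le0,\qquad j=1,\dots,n .
$$
The columns of each $B_i$ are orthogonal and have norm at most 2. Increasing $w_{ij}$ by $1/\theta$ lowers both constraints of pair $j$ by one. Hence Assumption 3 holds with $r=0$ and margin $\theta/\sqrt2=\sigma$.

At the point $\xi_i=g$, $w=0$, all constraints are active. Stationarity reads
$$
\lambda_j^++\lambda_j^-=\nu n,\qquad \lambda_j^+-\lambda_j^-=-\nu g(n-j+1),
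$$
and these equations have nonnegative solutions. This point is therefore $x^*$. By (17),
$$
R^2\le nN_0\big(3+4\sigma^2n^2/\kappa_f\big)\le5nN_0\,\sigma^2n^2/\kappa_f ,
$$
where we used $n\ge2t/\sqrt\chi\ge4\sqrt{\kappa_f}/\sigma$.

The $nN_0/2$ agents beyond block $m$ give the same outputs for $g=1$ and $g=-1$. For one of the two signs, $\|\hat x(t)-x^*\|^2\ge nN_0/2$. If that output is feasible, strong convexity gives
$$
F(\hat x(t))-F(x^*)\ge\frac{\nu nN_0}{4}\ge\frac{\alpha R^2}{20\sigma^2n^2}.
$$
Finally, $t\ge2N_0$ gives $n\le4t/N_0$, so $n^2\le192t^2/\chi$. Since $L=2$, the claim follows. $\blacksquare$

## 7 Conclusion

This work replaced the local rank condition for violation-free distributed optimization by a necessary and sufficient repair condition. Under that condition, the optimal worst-case rate is of order $1/t^2$. With global full row rank, which the setting of [1] always provides, the optimal rate is linear, and feasibility costs an additive $\Theta(\sqrt{\kappa_B\chi}\ln(2+s/\sigma))$ rounds.

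The characterization concerns guarantees that hold for all offsets. It does not cover constraint systems that are feasible only for some offsets, such as two-sided bounds on the same linear form. These systems, nonlinear coupling constraints, and algorithms that do not need the problem constants remain topics for future research.

## References

[1] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, and K. H. Johansson. Achieving violation-free distributed optimization under coupling constraints. *Automatica*, 185:112774, 2026. Statements and numbering follow arXiv:2404.07609.

[2] L. Xiao and S. Boyd. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3), 2006.

[3] X. Wu, S. Magnússon, and M. Johansson. Distributed safe resource allocation using barrier functions. arXiv:2207.06009, 2022.

[4] X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas. A continuous-time violation-free multiagent optimization algorithm and its applications to safe distributed control. *IEEE Transactions on Automatic Control*, 70(8), 2025.

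[5] Distributed proximal parameterized optimization with applications to safe distributed control. arXiv:2612.15790, 2026.

[6] W. Wu, S. Zhu, C. Chen, and X. Guan. Distributed constraint-coupled resource allocation: Anytime feasibility and violation robustness. arXiv:2508.02164, 2025.

[7] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.

[8] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

[9] E. Obzherin, I. Khomchenko, N. Shelegeda, N. T. Nguyen, D. Yarmoshik, A. Rogozin, and A. Gasnikov. Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021, 2026.

[10] J. Li and V. Lau. Accelerated decentralized constraint-coupled optimization: A dual² approach. arXiv:2505.03719, 2025.

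[11] C. Qiu, Y. Qian, Z. Lin, and Y. A. Shamash. An accelerated distributed optimization with equality and inequality coupling constraints. arXiv:2511.19708, 2025.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *International Conference on Machine Learning*, 2017.

[13] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2), 1976.

[14] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 82, 2022. Numbering follows arXiv:1609.04905.

[15] K. Deng, R. Wang, Z. Zhu, J. Zhang, and Z. Wen. The augmented Lagrangian methods: Overview and recent advances. arXiv:2510.16827, 2025.

[16] Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. arXiv:1711.05812, 2017.

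[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21(1), 1992.
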